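# Optimal Rates of Robust Output Feedback Consensus for Networked Nearly Harmonic Negative-Imaginary Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the worst-case rate of output consensus for a connected network of lossless negative-imaginary oscillators. The restoring forces are small Lipschitz perturbations of a common linear law and have $k$ bounded derivatives. We consider all finite-dimensional, time-invariant, locally Lipschitz edge controllers that synchronise the nominal plants locally exponentially and the perturbed plants with bounded states. With position feedback and at most a symmetric linear feedthrough, no such controller guarantees an error decaying faster than $t^{-k/(2k+5)}$. Under a DC gain condition, the first-order controllers of Shi, Vladimirov and Petersen attain this rate, second-order controllers of their type give exactly $t^{-k/(2k+7)}$, and the optimal rate with velocity measurements is $t^{-k/(2k+3)}$. Under position feedback, accuracy $\varepsilon$ therefore takes time of order $\varepsilon^{-7}$ for Lipschitz springs, whereas $O(\varepsilon^{-2})$ suffices for linear springs.

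## I. Introduction

Negative-imaginary (NI) systems theory [1] gives robust stability guarantees for mechanical systems that are driven by forces and observed through colocated positions. A nonlinear version was developed in [2], and nonlinear output strictly negative-imaginary (OSNI) systems were defined in [3].

Wang, Lanzon and Petersen [4] applied the linear theory to consensus of heterogeneous plants. Shi, Vladimirov and Petersen [5] proved that, under steady-state and storage function conditions, OSNI controllers on the edges of a connected graph synchronise heterogeneous nonlinear NI plants. They proposed first-order and second-order controllers and illustrated the result with undamped pendulums. Free body motion and symmetric controller feedthrough were added in [6]. The proofs in [5], [6] use LaSalle's principle and give no convergence rate. This leaves open how long robust consensus takes, and whether other controllers would be faster.

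The closest quantitative results concern Hamiltonian chains, in which rapidly varying forces decouple from the damping at high energy [7]–[9]. We borrow from [7], [8] the idea of removing a fast response by a change of variables. Here the energy is bounded, the plant is uncertain and the controller is free to be chosen. Narrow bumps are a familiar source of minimax lower bounds in statistics, and exponents of the same form as ours occur in deconvolution [10]. To our knowledge, no matching worst-case rates were known for nonlinear NI consensus.

The main contribution is a set of matching bounds for nearly harmonic oscillators. Theorem 1 is a lower bound for locally Lipschitz edge controllers, OSNI or not, that give nominal exponential synchronisation and robust consensus with bounded states. Theorem 2 shows that, if the control effort also vanishes, one fixed trajectory of one fixed network comes arbitrarily close to this bound. Theorem 3 gives the matching upper bounds under a DC gain condition. In this setting, the first-order protocol of [5] can be improved only by a constant factor unless velocities are measured.

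The mechanism is as follows. Give one spring a defect of width $a$ and height $a^k$ near its rest position. A mass crossing it at unit speed is displaced by about $a^{k+2}$ for a time $a$, so a position controller removes only $O(a^{2k+5})$ of energy per period. Consensus nevertheless forces the amplitude down to order $a$. When this finally happens, the error rises to order $a^k$.

*Notation:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced matrix norm and $\mathbf 1$ the vector of ones. The positive constants $c,C$ may change from line to line. They depend on the graph, masses, controller and the parameters $k,\eta,B,R$ below, but not on the particular springs or solution. We write $X\asymp Y$ for $cY\le X\le CY$. Derivatives of Lipschitz functions are taken almost everywhere.

*Graph theory preliminaries:* The graph is undirected and connected, with $N\ge2$ nodes and $l$ edges. For a fixed orientation, $Q\in\mathbb R^{l\times N}$ is its incidence matrix, so $\ker Q=\operatorname{span}\{\mathbf 1\}$.

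## II. Preliminaries

**Definition 1** ([2], [3]). A system with input $u$ and output $y$ is *nonlinear NI* if it has a positive definite $C^1$ storage function $E$ with $\dot E\le u^T\dot y$. It is *nonlinear OSNI* if $\dot E\le u^T\dot y-\epsilon|\dot y|^2$ for some $\epsilon>0$.

**Definition 2.** Fix an integer $k\ge1$, $\eta\in(0,\frac12]$ and $B>0$. The class $\mathcal S_k$ consists of all $h\in C^{k-1}(\mathbb R)$ with $h^{(k-1)}$ Lipschitz and
$$h(0)=0,\qquad |h'|\le\eta,\qquad |h^{(j)}|\le B\quad(2\le j\le k).$$

Fix masses $m_i>0$, normalised so that $\sum_i m_i=1$. Put $m=(m_i)$ and $M=\operatorname{diag}(m_i)$. The plants are
$$m_i\big(\ddot y_i+f_i(y_i)\big)=u_i,\qquad f_i(x)=x+h_i(x),\qquad h_i\in\mathcal S_k. \tag{1}$$
They are nonlinear NI, because $E_i=m_i\big(\frac12\dot y_i^2+\int_0^{y_i}f_i\big)$ satisfies $\dot E_i=u_i\dot y_i$. The case $k=1$ is the Lipschitz regularity assumed in [5].

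## III. Rates of Robust Output Feedback Consensus

### A. Controllers and assumptions

As in [5], the controller measures $e=Qy$ and acts through $u=Q^Tv$. We allow any finite-dimensional controller
$$\dot z=F(z,e,\dot e),\qquad v=G(z,e,\dot e), \tag{2}$$
where $F$ and $G$ are locally Lipschitz and vanish at the origin. It need not be decentralised. We call it a *position controller* if
$$\dot z=F(z,e),\qquad v=G_0(z)+De,\qquad D=D^T.$$
This includes the controller forms of [5] and [6].

**Definition 3.** Fix $R>0$. The *worst-case error* $r_k(t)$ is the supremum of $|e(\tau)|$ over all $\tau\ge t$, all $h_1,\dots,h_N\in\mathcal S_k$ and all initial states with $|(y,\dot y,z)(0)|\le R$.

Separate the common and relative motions by setting
$$s=m^Ty,\quad A=(s^2+\dot s^2)^{1/2},\quad P=I-\mathbf 1m^T,\quad d=Py,\quad \xi=(d,\dot d,z).$$
Then $y=s\mathbf 1+d$, $m^Td=0$ and $|e|\asymp|d|$. Writing $h(y)=(h_i(y_i))$, we have
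$$\ddot s+s=-m^Th(y),\qquad \ddot d+d=M^{-1}Q^Tv-Ph(y). \tag{3}$$
Hence $|\dot A|\le|m^Th(y)|$ and $\dot\xi=\Phi(\xi)-(0,Ph(y),0)$, where $\Phi$ is locally Lipschitz and independent of the springs.

**Assumption 1.** The origin of $\dot\xi=\Phi(\xi)$ is locally exponentially stable.

**Assumption 2.** Each solution considered in Definition 3 is bounded on $[0,\infty)$ and satisfies $e(t)\to0$.

The upper bounds will use the edge controllers
$$\mu_j\ddot w_j+\dot w_j+\beta_jw_j+\phi_jw_j^3=\alpha_je_j,\qquad v=w-\gamma\dot e, \tag{4}$$
with $\alpha_j,\beta_j>0$ and $\phi_j\ge0$, in three versions:

- $\mathcal C_5$: all $\mu_j=0$ and $\gamma=0$. These are the first-order OSNI controllers in the example of [5].
- $\mathcal C_7$: all $\mu_j>0$ and $\gamma=0$. These are second-order OSNI controllers as in [5, Lemma 4], with $z=(w,\dot w)$.
- $\mathcal C_3$: all $\mu_j=0$ and $\gamma>0$. This is $\mathcal C_5$ with relative dampers added.

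For (4), the storage function of [5] is
$$W=\sum_iE_i+\sum_j\frac1{\alpha_j}\Big(\frac{\mu_j}2\dot w_j^2+\frac{\beta_j}2w_j^2+\frac{\phi_j}4w_j^4\Big)-e^Tw,$$
and differentiation gives
$$\dot W=-\sum_j\dot w_j^2/\alpha_j-\gamma|\dot e|^2. \tag{5}$$

To treat the cases together, we say that every controller (2) has *index* $\nu=3$, that position controllers also have index $5$, and that $\mathcal C_7$ also has index $7$.

The first lemma is a standard converse Lyapunov construction.

**Lemma 1.** Under Assumption 1, there are $\lambda,C_0>0$ and a Lipschitz function $U$ on a ball about the origin such that $|\xi|\le U(\xi)\le C_0|\xi|$ and
$$\dot U\le-\lambda U+C_0|\omega| \tag{6}$$
along $\dot\xi=\Phi(\xi)+\omega(t)$ in that ball. There is also $\rho>0$ such that, if $|\xi(t_0)|\le\rho$ and $|\omega|\le\rho$, the solution stays in the ball and
$$|\xi(t)|\le C\exp(-\lambda(t-t_0))|\xi(t_0)|+C\sup|\omega|,\qquad \int_{t_0}^t|\xi|^2\le C|\xi(t_0)|^2+C\int_{t_0}^t|\omega|^2.$$

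*Proof.* Near the origin, the flow $\varphi_t$ of $\Phi$ satisfies $|\varphi_t(\xi)|\le C\exp(-2\lambda t)|\xi|$ for some $\lambda>0$. Set $U(\xi)=\sup_{t\ge0}\exp(\lambda t)|\varphi_t(\xi)|$. The supremum is attained in a fixed bounded time interval, so $U$ is Lipschitz by Gronwall's inequality. Together with $U(\varphi_t(\xi))\le\exp(-\lambda t)U(\xi)$, this gives (6). The remaining claims follow by integrating (6) and applying Young's convolution inequality. ∎

### B. Lower bounds

Assumption 1 is in force throughout this subsection. Let $b$ be the first column of $P$, so that $b_1=1-m_1>0$. Choose $\delta>0$ with
$$\delta\le\min\{\eta,B\},\qquad 3(2C_0|b|+1)\delta\le2\lambda. \tag{7}$$
Fix a nonzero $\psi\in C^\infty(\mathbb R)$ supported in $[1,2]$, with $\int\psi=0$ and $|\psi^{(j)}|\le\delta$ for $0\le j\le k+2$. For $0<a\le1$, put
$$\Psi_a(x)=a^{k+2}\psi(x/a).$$
Then $|\Psi_a^{(j)}|\le\delta a^{k+2-j}$ for these $j$, so the defect $\Psi_a''$ belongs to $\mathcal S_k$.

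An *$a$-solution* is a closed-loop solution on $[t_0,\infty)$ with $|\xi(t_0)|\le\rho$, with $h_i=0$ for $i\ge2$, and with
$$h_1(y_1(t))=\Psi_a''(y_1(t))+g(t),\qquad |g(t)|\le a^{2k+7}.$$
The remainder $g$ is needed only for Theorem 2. Let $a$ be small and put $t_1=t_0+a^{-1/2}$. By (3) and Lemma 1,
$$|\dot A|\le2a^k\quad(t\ge t_0),\qquad |\xi|+|\dot\xi|+|v|+|\dot v|\le Ca^k\quad(t\ge t_1-1). \tag{8}$$

A *crossing* is a maximal time interval $J$ on which $y_1\in[a,2a]$. Let $\Lambda$ be a large constant, and suppose that $J$ contains a time $\tau\ge t_1$ with $A(\tau)\ge\Lambda a/2$. Put $V=\dot y_1(\tau)$. By (8), $|V|=A(\tau)+O(a)$, and $|\ddot y_1|\le Ca$ on $J\cap[t_1-1,\infty)$. For times in $J$ within $2a/|V|<1$ of $\tau$, the velocity therefore differs from $V$ by at most $Ca^2/|V|\le|V|/4$. It follows that $y_1$ traverses $[a,2a]$ monotonically, with
$$|J|\asymp a/|V|,\qquad \dot y_1=V\big(1+O(a^2/V^2)\big)\ \text{ on }J. \tag{9}$$

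On such a crossing, define
$$p=\frac{\Psi_a(y_1)}{V^2},\qquad q=\Psi_a''(y_1)-\ddot p=\Psi_a''(y_1)\Big(1-\frac{\dot y_1^2}{V^2}\Big)-\frac{\Psi_a'(y_1)\ddot y_1}{V^2}.$$
Both $p$ and $\dot p$ vanish at the ends of $J$. Moreover,
$$|p|+|q|\le Ca^{k+2}/V^2,\qquad |\dot p|\le Ca^{k+1}/|V|, \tag{10}$$
$$\ddot d+b\ddot p=-d+M^{-1}Q^Tv-b(q+g). \tag{11}$$
The constants in (8)–(10) do not depend on $\Lambda$.

**Lemma 2.** There are $\Lambda,c>0$ such that, for all small $a$, every $a$-solution satisfies
$$\max_{[t,t+2\pi]}|e|\ge c\,a^{k+2}/A(t)^2\qquad\text{whenever }t\ge t_1\text{ and }A(t)\ge\Lambda a.$$

*Proof.* By (3) and (8), on $[t,t+2\pi]$ the output $y_1$ is within $O(a)$ of a harmonic oscillation of amplitude $A(t)$. For large $\Lambda$, this interval therefore contains a crossing $J$ as above, with $|V|\asymp A(t)$.

By (8)–(10), the right side of (11) is constant on $J$ up to $O(a^k(\Lambda^{-1}+a))$. Integrating twice, $d_1+b_1p$ differs on $J$ from a polynomial of degree at most two by
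$$O\big(a^{k+2}V^{-2}(\Lambda^{-1}+a)\big).$$

Let $\theta:J\to[1,2]$ be the affine bijection that agrees with $y_1/a$ at the endpoints. Then $|y_1/a-\theta|\le|J|^2\max_J|\ddot y_1|/a\le C\Lambda^{-2}$. Hence
$$p=a^{k+2}V^{-2}\big(\psi(\theta)+O(\Lambda^{-2})\big).$$
The function $\psi$ has positive uniform distance on $[1,2]$ from the polynomials of degree at most two. Taking $\Lambda$ large and $a$ small gives $\max_J|d_1|\ge ca^{k+2}/V^2$. ∎

**Lemma 3.** Suppose the controller has index $\nu$. For each $A_0>0$, there are $a_0,c_0>0$ such that every $a$-solution with $a\le a_0$ and $A(t_0)=A_0$ satisfies
$$A(t)\ge A_0/2\qquad\text{for }t_0\le t\le t_0+c_0a^{-(2k+\nu)}. \tag{12}$$
If the solution is bounded and $e\to0$, then
$$|e(t_*)|\ge c\,a^k\qquad\text{for some }t_*\ge t_0+c_0a^{-(2k+\nu)}, \tag{13}$$
where $c$ is independent of $A_0$.

*Proof.* In the proof of (12), constants may depend on $A_0$. By (8), $|A-A_0|\le2a^{1/2}$ on $[t_0,t_1]$. Let $T\ge t_1$ be such that $A_0/2\le A\le2A_0$ on $[t_1,T]$, and put $\Theta=1+T-t_1$.

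Each crossing that meets $[t_1,T]$ has $|V|\asymp1$ and $|J|\asymp a$. Consecutive crossings have opposite directions and $\ddot y_1$ is bounded, so there are at most $C\Theta$ of them. Extend $p$ and $q$ by zero outside these crossings. With integrals taken over $[t_1,T]$, (10) gives
$$\int(p^2+q^2)\le C\Theta a^{2k+5},\qquad \int\dot p^2\le C\Theta a^{2k+3}. \tag{14}$$

Set $\zeta=\xi+(bp,b\dot p,0)$. By (11), $\dot\zeta=\Phi(\zeta)+\omega$, where
$$|\omega|\le C(|p|+|\dot p|+|q|+|g|).$$
For a position controller the term $|\dot p|$ is absent, since $F$ and $G$ do not depend on $\dot e$. For $\nu=3$ and $\nu=5$, Lemma 1 now yields
$$\int|\zeta|^2\le Ca^{2k}+C\Theta a^{2k+\nu}. \tag{15}$$

For $\nu=7$ we need one more cancellation. By (9) and $\int\Psi_a=0$, we have $\int_Jp\,dt=O(a^{k+5})$. Integration by parts gives
$$\int_Jq\,dt=\int_J\Psi_a''(y_1)\,dt=\int_J\Psi_a'(y_1)\,\ddot y_1\,\dot y_1^{-2}\,dt.$$
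On $J$ we have $\dot y_1^{-2}=V^{-3}\dot y_1+O(a^2)$ and $\ddot y_1=O(a)$. By (8), we also have $\ddot y_1=-y_1-\Psi_a''(y_1)+\text{const}+O(a^{k+1})$. The functions $x\Psi_a'$, $\Psi_a'\Psi_a''$ and $\Psi_a'$ all have zero integral over $[a,2a]$. Therefore
$$\int_Jq\,dt=O(a^{k+5}+a^{2k+3})=O(a^{k+4}).$$

Since $e$ enters $\mathcal C_7$ linearly, $\omega=b'p+b''(q+g)$ for constant vectors $b',b''$. The mean of $b'p+b''q$ over $J$ is thus $O(a^{k+3})$. Subtract this mean, and let $X$ be the primitive of the result that vanishes at both ends of $J$. Put $X=0$ outside the crossings. Then $|X|\le Ca^{k+3}$. The function $\zeta-X$ solves the equation of Lemma 1 with an input that is $O(a^{k+3})$ on the crossings and $O(|g|)$ elsewhere. This proves (15) for $\nu=7$.

Now consider the energy
$$H=\tfrac12\sum_im_i(\dot y_i^2+y_i^2)+m_1\Psi_a'(y_1),\qquad \dot H=v^T\dot e-m_1g\dot y_1.$$
We define a function $H_\nu$ in each case.

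- Put $H_3=H$. Then $|\dot H_3|\le C(|\zeta|^2+p^2+\dot p^2+|g|)$.
- Put $H_5=H-e^TG_0(z)-\frac12e^TDe$. Then $\dot H_5=-e^T\frac{d}{dt}G_0(z)-m_1g\dot y_1$. Since $|\dot z|\le C(|z|+|e|)$, we get $|\dot H_5|\le C(|\zeta|^2+p^2+|g|)$.
- Let $H_7$ be $W$ with $\sum_iE_i$ replaced by $H$. As in (5), $|\dot H_7|\le C(|\dot w|^2+|g|)\le C(|\zeta|^2+|g|)$.

In each case $H_\nu=\frac12A^2+O(a)$ by (8). Hence (14) and (15) give
$$|A(T)^2-A(t_1)^2|\le Ca+C(T-t_1)a^{2k+\nu}.$$
For small $c_0$ and $a_0$, the amplitude cannot reach $A_0/2$ or $2A_0$ within the interval in (12). This proves (12).

Reduce $a_0$ so that this interval contains $t_1$ and $\Lambda a<A_0/2$. If $A>\Lambda a$ at all later times, then Lemma 2 and the boundedness of $A$ contradict $e\to0$. So $A=\Lambda a$ at some later time, and Lemma 2 gives (13). ∎

**Theorem 1.** If a controller of index $\nu$ satisfies Assumptions 1 and 2, then for all sufficiently large $t$,
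$$r_k(t)\ge c\,t^{-k/(2k+\nu)}.$$

*Proof.* Start in exact consensus, with
$$y(0)=0,\qquad \dot y(0)=RN^{-1/2}\mathbf 1,\qquad z(0)=0. \tag{16}$$
Take $h_1=\Psi_a''$ and $h_i=0$ for $i\ge2$. Apply (13) with $t_0=0$, $A_0=RN^{-1/2}$ and $a=(c_0/t)^{1/(2k+\nu)}$. ∎

The spring in this proof depends on $t$. The next result removes that dependence.

**Theorem 2.** Under the hypotheses of Theorem 1, suppose also that $v(t)\to0$ for the solutions in Assumption 2. Let $L(t)\to\infty$, however slowly. There is a fixed $h_1\in\mathcal S_k$ such that, with $h_i=0$ for $i\ge2$, the solution starting at (16) satisfies
$$\limsup_{t\to\infty}L(t)\,t^{k/(2k+\nu)}|e(t)|=\infty.$$

*Proof.* Put $\sigma=k/(2k+\nu)$ and choose a small $a_1\le\min\{\frac12,RN^{-1/2}\}$. Given $a_n$, let $c_n$ be the constant $c_0$ of Lemma 3 for $A_0=a_n/2$. Choose $a_{n+1}\le a_n^{2k+7}$ below the corresponding $a_0$, and so small that
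$$T_n:=c_na_{n+1}^{-(2k+\nu)}\ge n,\qquad L(t)\ge nc_n^{-\sigma}\quad\text{for all }t\ge T_n.$$
Set $h_1=\sum_n\Psi_{a_n}''$. The supports are disjoint, and the derivatives up to order $k-1$ converge uniformly. Thus $h_1\in\mathcal S_k$ and $|h_1(x)|\le\min\{\delta|x|,a_1^k\}$. For small $a_1$, Lemma 1 gives $|\xi|\le\rho$ at all times.

Since $|y_1|\le A+U$, (6) implies
$$2\dot U-\dot A\le-2\lambda U+(2C_0|b|+1)\delta(A+U).$$
By (7), the right side is nonpositive whenever $A\le2U$. As $U=0$ initially, we have $2U\le A$, and hence $|y_1|\le3A/2$, at all times.

We next show that $A\to0$. Since $d\to0$ and $\ddot d$ is bounded, $\dot d\to0$. Integrating (3) and using $v\to0$ gives $\int_t^{t+\tau}h_1(y_1)\to0$ for every $\tau>0$. The integrand is Lipschitz in time, so $h_1(y_1(t))\to0$. Suppose $A$ had a positive limit point $A_*$. By (3), a sequence of time translates of $y_1$ would converge on $[0,2\pi]$ to a harmonic oscillation of amplitude $A_*$. Then $h_1$ would vanish on $[-A_*,A_*]$, which is false.

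There is consequently a last time $\tau_n$ at which $A=a_n/2$. After $\tau_n$ we have $|y_1|<a_n$, so the first $n$ defects are no longer visited. The defects of index at least $n+2$ contribute at most $a_{n+1}^{2k+7}$. The trajectory is therefore an $a_{n+1}$-solution on $[\tau_n,\infty)$. By (13), there is $t\ge T_n$ with
$$L(t)\,t^\sigma|e(t)|\ge nc_n^{-\sigma}\,T_n^\sigma\,c\,a_{n+1}^k=cn.\qquad∎$$

### C. Matching upper bounds

**Theorem 3.** Consider $\mathcal C_\nu$ with $\nu\in\{3,5,7\}$. Put $K=\operatorname{diag}(\alpha_j/\beta_j)$ and assume the DC gain condition
$$M-Q^TKQ>0. \tag{17}$$
There is $\eta_0>0$, independent of $k$, $B$ and $R$, such that for $\eta\le\eta_0$ Assumptions 1 and 2 hold, $v(t)\to0$, and
$$r_k(t)\le C\,t^{-k/(2k+\nu)}\qquad(t\ge1).$$

*Proof.* The idea is to find one swing with little dissipation, deduce that the springs nearly agree over its range, and show that later motion essentially stays in that range.

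*Step 1: Stability and regularity.* Choose $\kappa\in(0,1)$ with $Q^TKQ\le(1-\kappa)M$, and require $\eta\le\kappa/2$. A Schur complement argument gives $W\ge c|(y,\dot y,z)|^2$. By (5), all solutions in Definition 3 are uniformly bounded, and
$$\int_0^\infty(|\dot w|^2+\gamma|\dot e|^2)\le C.$$
Repeated differentiation of (1) and (4) bounds the derivatives of $y$ up to order $k+2$ uniformly. For $\mathcal C_7$, it also bounds those of $w$ up to order $k+4$.

The linearisation of $\Phi$ is the closed loop with $h=0$, $\phi_j=0$ and $s\equiv0$, to which (5) also applies. On a solution with $\dot w\equiv0$, we have $w=Ke$, so $d$ is constant and $Md=Q^TKQd$. Thus $\xi=0$. By LaSalle's principle the linearisation is Hurwitz, which proves Assumption 1.

*Step 2: An interval with little dissipation.* Let $t$ be large, and put $\ell=t^{-1/(2k+\nu)}$ and $\varepsilon=\ell^k$. There is an interval $I\subset[0,t]$ of length $9$ with
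$$\int_I(|\dot w|^2+\gamma|\dot e|^2)\le C/t.$$
Let $\bar w$ and $\bar d$ be the values of $w$ and $d$ at its left end, and put $\bar e_j=(\beta_j\bar w_j+\phi_j\bar w_j^3)/\alpha_j$. Then $|w-\bar w|\le Ct^{-1/2}$ on $I$. For $\nu=3,5$, (4) also gives $\|e-\bar e\|_{L^2(I)}\le Ct^{-1/2}$.

We use the classical interpolation inequality
$$\|\chi^{(j)}\|_{L^\infty(I)}\le C\big(\ell^{-j-1/2}\|\chi\|_{L^2(I)}+\ell^{n-j}\|\chi^{(n)}\|_{L^\infty(I)}\big),\qquad 0\le j<n. \tag{18}$$
It follows from Taylor's formula on subintervals of length $\ell$ and the equivalence of norms on polynomials of degree below $n$.

Take $n=k+(\nu-1)/2$. Take $\chi=\dot e$, $e-\bar e$ or $\dot w$ for $\nu=3$, $5$ or $7$, respectively. Then $\chi^{(n)}$ is bounded and $\|\chi\|_{L^2(I)}\le C\ell^{k+\nu/2}$. Hence $|\chi^{(j)}|\le C\varepsilon$ for $j\le(\nu-1)/2$. For $\nu=3$, combine this with the $L^2$ bound on $e-\bar e$. For $\nu=7$, use (4) and its first two derivatives. In all cases we obtain
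$$|e-\bar e|+|\dot e|+|\ddot e|+|w-\bar w|+|\dot w|\le C\varepsilon\quad\text{on }I. \tag{19}$$

*Step 3: The springs nearly agree.* Put $\bar f(x)=\sum_im_if_i(x+\bar d_i)$, whose slope lies in $[\frac12,\frac32]$. By (19), $\ddot s+\bar f(s)=O(\varepsilon)$ on $I$. Let $s_0$ solve $\ddot s_0+\bar f(s_0)=0$ with the same data as $s$ at the left end of $I$. By Gronwall's inequality, $|s-s_0|+|\dot s-\dot s_0|\le C\varepsilon$ on $I$. By Sturm comparison, $s_0$ is constant or has period at most $2\pi\sqrt2<9$. It therefore covers its whole range $[s_-,s_+]$ during $I$.

At some time in $I$ we have $\bar f(s_0)=0$. At that time $\ddot y=O(\varepsilon)$, so $Mf(y)=Q^T\bar w+O(\varepsilon)$. Multiply by $y^T$ and use $|\bar w_j|\le K_{jj}|\bar e_j|$ to obtain
$$(1-\eta)y^TMy\le e^TKe+C\varepsilon|y|\le(1-\kappa)y^TMy+C\varepsilon|y|.$$
Thus $y=O(\varepsilon)$ at that time. It follows that $\bar e,\bar w=O(\varepsilon)$, that $s_-\le C\varepsilon$, and that $s_+\ge-C\varepsilon$.

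By (19), $\xi$, $v$ and $\ddot d$ are now $O(\varepsilon)$ throughout $I$. Equation (1) becomes $\ddot s+s+h_i(s_0)=O(\varepsilon)$ for each $i$. Therefore
$$|h_i(x)-h_1(x)|\le C\varepsilon\qquad(x\in[s_-,s_+]). \tag{20}$$

*Step 4: Confinement.* Put $\Pi(x)=\sum_im_i\int_0^xf_i$. Expanding each potential about $s$ and minimising the quadratic terms over $w$ gives
$$W\ge\Pi(s)+\sum_im_ih_i(s)d_i+\tfrac12(\kappa-\eta)d^TMd\ge\Pi(s)-\tfrac12|s||d|.$$
Let $S=|s_+|+\varepsilon=s_++O(\varepsilon)$. At a time in $I$ when $s_0=s_+$, we have $y=S\mathbf 1+O(\varepsilon)$ and $\dot y,z=O(\varepsilon)$. Hence $W\le\Pi(S)+CS\varepsilon$ from then on. Whenever $s>S$ afterwards,
$$\tfrac14s(s-S)\le\Pi(s)-\Pi(S)\le Cs\varepsilon+\tfrac12s|d|.$$
The same argument applies at $s_-$. At all times after $I$, we therefore have
$$\operatorname{dist}(s,[s_-,s_+])\le C\varepsilon+2|d|. \tag{21}$$

*Step 5: The error stays small.* Each $h_i$ is $\eta$-Lipschitz, so (20) and (21) give $|h_i(y_i)-h_1(s)|\le5\eta|d|+C\varepsilon$. Since $P\mathbf 1=0$,
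$$|Ph(y)|\le5\eta\sqrt N\,\|P\|\,|\xi|+C\varepsilon.$$
Take $\eta_0=\min\{\kappa/2,\ \lambda/(10C_0\sqrt N\|P\|)\}$. Then (6) yields $\dot U\le-\lambda U/2+C\varepsilon$ after $I$. At the end of $I$, $U\le C\varepsilon$. For large $t$, the state $\xi$ thus stays in the ball of Lemma 1, and $|\xi(\tau)|\le C\varepsilon$ for all $\tau\ge t$.

This proves the bound for large $t$, as well as Assumption 2 and $v\to0$. For the remaining $t\ge1$, the bound follows from Step 1. ∎

**Corollary 1.** Under the hypotheses of Theorem 3, $\mathcal C_\nu$ has $r_k(t)\asymp t^{-k/(2k+\nu)}$ as $t\to\infty$. If instead the $h_i$ are restricted to be linear and all $\phi_j=0$, the worst-case error is $O(t^{-1/2})$.

*Proof.* The first statement combines Theorems 1 and 3. In the linear case, each component of $\chi$ in Step 2 solves a monic linear differential equation of fixed order, with constant coefficients in a compact set. By compactness and uniqueness of solutions, $\|\chi^{(j)}\|_{L^\infty(I)}\le C\|\chi\|_{L^2(I)}$ for $j\le3$. With this in place of (18), the proof applies with $\varepsilon=t^{-1/2}$. ∎

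**Remark 1.** These slow networks fall within the scope of [5, Theorem 1]. For $\mathcal C_5$ and $\mathcal C_7$, the first two assumptions of [5] are immediate from (4), and $W$ is positive definite by Step 1. For the third, apply a constant input $\bar v$ to the open loop and suppose that $w$ is constant. Then $d$ is constant and, as in Step 3, $Mf(y)=Q^T\bar v$ at some time. This gives $|w|\le\|K\|\,\|QM^{-1}Q^T\|\,|\bar v|/(1-\eta)$. The third assumption therefore holds if $\|K\|\,\|QM^{-1}Q^T\|<1-\eta$.

**Remark 2.** The lower bounds hold for arbitrarily small $\eta$. They use uncertainty in the shape of a spring law, and are not claimed for finite-parameter families such as the pendulums of [5]. They also do not cover discontinuous controllers or unbounded time-varying gains, such as those used in funnel coupling [11].

## IV. Example

Consider the three-node path of [5], with $m_i=1/3$ and
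$$Q=\begin{bmatrix}1&-1&0\\0&1&-1\end{bmatrix}.$$
On both edges, take $\alpha_j=1$, $\beta_j=20$ and $\phi_j=0$. Then $\|K\|\,\|QM^{-1}Q^T\|=9/20$, so (17) and the condition in Remark 1 hold. For $\eta\le\eta_0$, Corollary 1 gives the following orders for the worst-case time after which $|e|\le\varepsilon$.

| Spring uncertainty | With dampers, $\mathcal C_3$ | First-order OSNI, $\mathcal C_5$ | Second-order OSNI, $\mathcal C_7$ |
|---|---|---|---|
| Lipschitz, $\mathcal S_1$ | $\varepsilon^{-5}$ | $\varepsilon^{-7}$ | $\varepsilon^{-9}$ |
| $\mathcal S_k$ | $\varepsilon^{-2-3/k}$ | $\varepsilon^{-2-5/k}$ | $\varepsilon^{-2-7/k}$ |
| Linear (upper bound) | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

Under Assumptions 1 and 2, no position controller improves the first two entries for $\mathcal C_5$, and no controller (2) improves those for $\mathcal C_3$. Larger fixed gains, more controller states and centralised processing cannot improve these exponents.

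## V. Conclusion

For nearly harmonic lossless plants, and among controllers satisfying Assumptions 1 and 2, the best worst-case consensus rate is set by the smoothness of the springs and by what is measured. The first-order OSNI protocol of [5] has the optimal exponent among position controllers. The second-order controllers $\mathcal C_7$ have a strictly worse exponent, and relative velocity measurements give a strictly better one. Whether controllers that give up nominal exponential synchronisation can improve these exponents remains open.
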